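\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\LZA}{\textsc{LZA}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Automata and Graph Compression: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mohri, Riley, and Suresh states that their algorithm
\LZA\ is universal for random automata with $n$ states, $m$ labels, and
memory $\ell\ge1$ when $2^{m^\ell}=o(\log n/\log\log n)$. We give a short
proof by counting: rearranging the phrases found by \LZA\ produces many
automata of the same probability, so this probability must be small. The
proof needs only the weaker condition $m^{\ell+1}=o(\log n)$, and it bounds
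the code length of each individual automaton.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Large automata and graphs are usually stored as adjacency lists. A compressor
designed for sequences can be run on these lists, but it does not exploit the
fact that the transitions of a state form an unordered set. Mohri, Riley, and
Suresh~\cite{MRS15} adapted the Lempel-Ziv algorithm~\cite{ZL78} to take
advantage of this. Their main result~\cite[Theorem~4]{MRS15} is that the
adapted algorithm, \LZA, is universal for $\ell$-memory models on $n$ states
and $m$ labels, provided that $2^{m^\ell}=o(\log n/\log\log n)$.

Other compression schemes have been analyzed for Erd\H{o}s-R\'enyi
graphs~\cite{CS12}, sparse graphs~\cite{DA19}, stochastic block
models~\cite{BWWW20}, and tables with latent variables~\cite{MW23}. For
\LZA, the only analysis we know is the original one, which follows the route
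through Ziv's inequality~\cite[Section~13.5]{CT06}. It factors the probability
of an automaton over phrases, estimates the entropy of the phrase positions
and lengths, and bounds the expected dictionary size by contradiction. It
takes six lemmas and repeated use of Jensen's inequality. It also uses the
bound $Z\ge1$ on the normalizing constant of the model, which can fail
(Section~\ref{sec:prob}).

We argue instead as follows. Suppose that \LZA\ cuts an automaton $A$ into
$c$ phrases. It then writes about $c\log n$ bits. Phrases that occupy the same
columns of the transition matrix, in rows with the same history, can be
permuted without changing the probability of $A$. This yields roughly $n^c$
equally likely automata, so $\log(1/p(A))$ is at least about $c\log n$. No
probability of a phrase is ever considered, and $Z$ plays no part. The
entropy and convexity estimates give way to the inequalities
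$\log(1+y)\le2y$ and $k!\ge t^ke^{-t}$.

For sequences, permuting Lempel-Ziv phrases is a known idea. It underlies
Seroussi's universal types~\cite{Ser06}, and an exchange of two phrases
appears in Sudan and Xiang's account of Gallager's
analysis~\cite[Claim~5.8]{SX19}. Closest to our count is the bound on the size
of a type class by a product of factorials, as presented by
Merhav~\cite[Appendix]{Mer25}. In an automaton, moving a phrase redirects
paths throughout the graph and might alter the history of any state. The
observation we add is that the permutations above alter none
(Lemma~\ref{lem:swap}).

Sections~\ref{sec:automata} and~\ref{sec:model} fix the notation and the
model. Section~\ref{sec:algorithm} recalls \LZA\ and states three lemmas and
the theorem, which are proved in
Appendices~\ref{app:length}--\ref{app:main}. Appendix~\ref{app:unary} covers
one boundary case, a single label with rapidly growing memory.

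\section{Directed Graphs and Finite Automata}
\label{sec:automata}

Consider automata with states $\{1,\ldots,n\}$ and labels $\{1,\ldots,m\}$.
Directed graphs are the case $m=1$. We identify an automaton $A$ with a
zero-one matrix that has a row for each state $q$ and a column for each pair
$(r,a)$ of a state and a label, the columns being in lexicographic order. The
entry $A_{q,(r,a)}$ is one when there is a transition from $q$ to $r$ labeled
$a$. There are $2^{mn^2}$ such matrices. As in~\cite{MRS15}, only the
transitions are modeled and coded. Recording the initial and final states
would add a negligible $\cO(n)$ bits.

Let $h^j_q$ be the set of strings that label a path of length at most $j$
ending at $q$. With $\epsilon$ denoting the empty string,
\begin{equation}
\label{eq:rec}
h^0_r=\{\epsilon\},\qquad
h^{j+1}_r=\{\epsilon\}\cup\bigcup_{q,a\,:\,A_{q,(r,a)}=1}\{wa: w\in h^j_q\}.
\end{equation}

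Logarithms are to base two and $\lambda\ed\log n$. The constants in
$\cO(\cdot)$ are absolute, and $n$ is assumed to be large.

\section{Random automata compression}
\label{sec:model}

\subsection{Probabilistic model}
\label{sec:prob}

Let $\ell\ge1$. Both $m$ and $\ell$ may depend on $n$.\footnote{A model with
$\ell=0$ is also one with $\ell=1$, and we treat it as such. Putting $\ell=0$
in the hypothesis of~\cite{MRS15} would leave $m$ unrestricted. Some
restriction is necessary, since \LZA\ spends at least $n\log m$ bits even on
an automaton without transitions.} The \emph{history} of a state $q$ is
$h_q\ed h^\ell_q$. An \emph{$\ell$-memory model}~\cite{MRS15} is a
distribution of the form
\begin{equation}
\label{eq:model}
p(A)=\frac1Z\prod_{(r,a)}\prod_{q=1}^n p_a\bigl(A_{q,(r,a)}\mid h_q\bigr),
\end{equation}
where each $p_a(\cdot\mid h)$ is a distribution on $\{0,1\}$ and $Z>0$ is the
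normalizing constant.

For $m\ge2$, the number of possible histories is at most
$2^{m+\cdots+m^\ell}\le2^{2m^\ell}$. For $m=1$, a history is determined by its
longest string, so the number is at most $\ell+1$. The count $2^{m^\ell}$ used
in~\cite{MRS15} corresponds to keeping only the strings of length exactly
$\ell$. Models that depend only on those strings are included
in~\eqref{eq:model}.

Since the histories depend on $A$, the constant $Z$ can be arbitrarily small.
For example, let $m=\ell=1$, and let $p_1(1\mid h_q)$ be $\eta$ if $q$ has an
incoming transition and $1-\eta$ otherwise. At $\eta=0$ the product
in~\eqref{eq:model} vanishes for every $A$. Indeed, a state with no incoming
transition gives a zero factor through its missing self-loop, and if there is
no such state, then every transition gives a zero factor. Hence $Z\to0$ as
$\eta\to0$.

\subsection{Entropy and coding schemes}

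Let $l(A)$ be the length of the codeword for $A$, and let
$H(p)\ed\EE[\log(1/p(A))]$. Every prefix-free code satisfies
$\EE[l(A)]\ge H(p)$~\cite[Chapter~5]{CT06}. Following~\cite{MRS15}, a code is
\emph{universal} if
\[
\limsup_{n\to\infty}\ \sup_p\frac{\EE[l(A)]-H(p)}{n^2}=0,
\]
where $p$ ranges over the $\ell$-memory models with $n$ states and $m$ labels.

\section{Algorithm for automaton compression}
\label{sec:algorithm}

\subsection{Coding the differences}

The Elias-delta code~\cite{Eli75}, applied to $x+1$, is a prefix-free code for
the integers $x\ge0$ with length at most
\begin{equation}
\label{eq:elias}
\log(1+x)+2\log\bigl(1+\log(1+x)\bigr)+1.
\end{equation}
To \emph{difference-encode} a list of such integers, sort it as
$x_1\le\cdots\le x_k$ and apply this code to
$x_1,x_2-x_1,\ldots,x_k-x_{k-1}$. These $k$ differences add up to $x_k$.

\subsection{LZA}

The algorithm of~\cite{MRS15} regards each row as the increasing list of
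columns in which it has a one. It keeps a dictionary of lists, numbered in
order of insertion, which starts with the empty list as number $0$. It takes
the rows in breadth-first order, restarting at the smallest unvisited state
when necessary, and treats each as follows.
\begin{enumerate}
\item Cut the row into \emph{phrases}. The next phrase is the shortest prefix
of the unread part that is not in the dictionary, and it is then inserted. If
there is no such prefix, the unread part, if nonempty, is the last phrase of
the row. In both cases the phrase consists of a dictionary element, its
\emph{parent}, followed by one last column $(r,a)$.
\item Write the number of ones in the row using $\lceil\log(mn+1)\rceil$ bits.
\item Difference-encode the dictionary numbers of the parents, and then the
destinations $r$ of the last columns. Write the labels $a$ of the last columns
in order, using $\lceil\log m\rceil$ bits each.
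\end{enumerate}
We have made explicit the conventions for unreachable states, empty rows, and
the end of a row.

This code is prefix-free. Since the phrases of a row are disjoint, their
parents are in the dictionary before the row begins. The decoder reads parents
until their lengths, each increased by one, add up to the number in step~2. It
then reads equally many last columns. The row is the union of the parents and
these columns, and parsing it updates the dictionary.

From now on, $l(A)$ is the length of the \LZA\ codeword and $c=c(A)$ is the
total number of phrases. We need only the following coarse form
of~\cite[Lemma~2]{MRS15}, which we prove directly.

\begin{Lemma}[Appendix~\ref{app:length}]
\label{lem:length}
If $m\le n$, then
\[
l(A)\le c\lambda+\cO\bigl(c\log(m\lambda)+n^2/\lambda\bigr).
\]
\end{Lemma}

\subsection{Proof of optimality}

Fix an $\ell$-memory model $p$. It has the following symmetry.

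\begin{Lemma}[Appendix~\ref{app:swap}]
\label{lem:swap}
Let $A'$ be obtained from $A$ by permuting, separately in each column, the
entries of rows that have the same history in $A$. Then $p(A')=p(A)$.
\end{Lemma}

Let $N(A)$ be the number of automata $A'$ with $p(A')=p(A)$. Applying the
symmetry to whole phrases shows that $N(A)$ is large when there are many
phrases.

\begin{Lemma}[Appendix~\ref{app:count}]
\label{lem:count}
Suppose that there are at most $K$ possible histories and that
$t\ed n/(Km^2\lambda^3)\ge1$. Then
\[
\log N(A)\ge c\log t-\cO(n^2/\lambda).
\]
\end{Lemma}

The theorem follows by comparing Lemmas~\ref{lem:length}
and~\ref{lem:count}.

\begin{Theorem}[Appendix~\ref{app:main}]
\label{thm:main}
Let $m,\ell\ge1$ satisfy $m^{\ell+1}=o(\log n)$. For all large $n$, every
$\ell$-memory model $p$, and every $A$ with $p(A)>0$,
\begin{equation}
\label{eq:main}
l(A)\le\log\frac1{p(A)}
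+\cO\left(mn^2\,\frac{m^\ell+\log\log n}{\log n}\right).
\end{equation}
Hence \LZA\ is universal. In particular, it is universal if
$2^{m^\ell}=o(\log n/\log\log n)$.
\end{Theorem}

The bound stated in~\cite[Appendix~D]{MRS15} is the expectation
of~\eqref{eq:main} with the leading factor $m$ replaced by $2^{m^\ell}$.

\appendix

\section{Proof of Lemma~\ref{lem:length}}
\label{app:length}

Every coded difference $x$ is at most $mn^2\le n^3$. By~\eqref{eq:elias} it
costs at most $\log(1+x)+\cO(\log\lambda)$ bits, and for any $s\ge1$,
\[
\log(1+x)\le\log s+\log(1+x/s)\le\log s+2x/s.
\]
The $c$ differences of parent numbers add up to at most $nc$, since each row
contributes at most $c$. With $s=n$, their terms $\log(1+x)$ total at most
$c\lambda+2c$. The $c$ differences of destinations add up to at most $n^2$.
With $s=\lambda$, their terms total at most $c\log\lambda+2n^2/\lambda$. The
labels take $c\lceil\log m\rceil$ bits, and step~2 takes $\cO(n\lambda)$ bits
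in all. \qed

\section{Proof of Lemma~\ref{lem:swap}}
\label{app:swap}

We show by induction on $j\le\ell$ that every state has the same set $h^j_q$
in $A$ and in $A'$. This is clear for $j=0$. Suppose that it holds for some
$j<\ell$. Rows with the same history in $A$ have the same $h^j_q$, namely the
strings of length at most $j$ in that history. So in each column, the family
of sets $h^j_q$ of the rows holding a one is the same in $A$ and $A'$.
By~\eqref{eq:rec}, the claim holds for $j+1$.

Thus no history changes, and the factors of each column in~\eqref{eq:model}
are merely reordered. \qed

\section{Proof of Lemma~\ref{lem:count}}
\label{app:count}

The \emph{span} of a phrase is the interval of columns from its first to its
last. The spans in a row are disjoint, and a phrase lists exactly the ones of
its row within its span.

Set aside the last phrase of each row and every phrase whose span has more
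than $m\lambda^2$ columns. As the matrix has $mn^2$ entries, at most
$n+n^2/\lambda^2$ phrases are set aside. The remaining phrases are distinct,
because each was new to the dictionary. Group them by their span and the
history of their row, and let $c_1,\ldots,c_M$ be the sizes of the groups. A
span is given by its first column and its width, so
\[
M\le K\cdot mn\cdot m\lambda^2,\qquad\text{that is,}\qquad Mt\le n^2/\lambda.
\]

Now permute the phrases of each group among the rows in which they occur,
moving all the zeros and ones in their common span. Different groups occupy
disjoint entries and the phrases are distinct, so different choices of
permutations give different matrices. By Lemma~\ref{lem:swap}, all of these
have probability $p(A)$. Since $e^t\ge t^k/k!$ for every $k$,
\[
N(A)\ge\prod_{i=1}^Mc_i!\ge\prod_{i=1}^Mt^{c_i}e^{-t}
\ge t^{\,c-n-n^2/\lambda^2}\,e^{-n^2/\lambda}.
\]
Take logarithms and use $\log t\le\lambda$. \qed

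\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use Lemma~\ref{lem:count} with $K=2^{2m^\ell}$ if $m\ge2$ and with
$K=\lambda^4$ if $m=1$. (When $m=1$ and $\ell+1>\lambda^4$, this choice is
justified by Lemma~\ref{lem:unary} below.) In both cases
\[
\Delta\ed\lambda-\log t=\log(Km^2\lambda^3)
=\cO(m^\ell+\log\lambda)=o(\lambda),
\]
so $\log t\ge\lambda/2$ for large $n$. Since $N(A)\le2^{mn^2}$,
Lemma~\ref{lem:count} gives $c=\cO(mn^2/\lambda)$. Since $N(A)\,p(A)\le1$,
Lemmas~\ref{lem:length} and~\ref{lem:count} give
\[
l(A)-\log\frac1{p(A)}\le l(A)-\log N(A)
\le\cO(c\Delta+n^2/\lambda)=\cO(mn^2\Delta/\lambda).
\]
This proves~\eqref{eq:main}. Taking expectations, we obtain, uniformly in $p$,
\[
0\le\frac{\EE[l(A)]-H(p)}{n^2}
\le\cO\left(\frac{m^{\ell+1}+m\log\lambda}{\lambda}\right).
\]
The right side tends to zero because $m^2\le m^{\ell+1}=o(\lambda)$. Finally,
if $2^{m^\ell}=o(\lambda/\log\lambda)$, then $m^\ell\le\log\lambda$ for large
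$n$, and so $m^{\ell+1}\le(\log\lambda)^2=o(\lambda)$. \qed

\section{Graphs with long memory}
\label{app:unary}

For $m=1$ the hypothesis of the theorem places no bound on $\ell$, so there
may be too many histories to group by. The same count works with a different
grouping. This appendix is not needed when $m\ge2$ or when $\ell$ is fixed.

\begin{Lemma}
\label{lem:unary}
If $m=1$, the bound of Lemma~\ref{lem:count} holds with $K=\lambda^4$ for
every $\ell$.
\end{Lemma}

\begin{proof}
Let the \emph{depth} $\rho_q$ be the length of the longest string in the
history of $q$ in $A$. By~\eqref{eq:model}, the depths and out-degrees of the
states determine the probability of an automaton. Call a pair $(q,r)$
\emph{allowed} if $\rho_r\ge\min(\ell,\rho_q+1)$. Every transition of $A$ is
allowed. For each $r$ with $\rho_r>0$, \emph{mark} the last transition $(q,r)$
of one path of length $\rho_r$ ending at $r$. It satisfies
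$\rho_q\ge\rho_r-1$.

An automaton that has all the marked transitions and only allowed ones has the
same depths as $A$. Indeed, following marked transitions backwards from $r$
gives a path of length $\rho_r$. Conversely, by induction on $j\le\ell$, a path
of $j$ allowed transitions can end at $r$ only if $\rho_r\ge j$.

In Appendix~\ref{app:count}, also set aside the at most $n$ phrases that
contain a marked transition. Group the rest by their span, their number of
ones, and the set of columns of the span that are allowed for their row. For a
given span these sets are nonempty and nested, so each of the last two
attributes takes at most $\lambda^2$ values. Hence
$M\le\lambda^4\cdot n\lambda^2$, as required. Permuting within the groups keeps
the out-degrees and the marked transitions, and creates only allowed
transitions, so it preserves the probability. The count is as before, with a
further loss of at most $n\log t=\cO(n^2/\lambda)$ in the bound on
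$\log N(A)$.
\end{proof}

\end{document}
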